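# INSIDE THE LOW-RANK BRANCH: SHARP RISK RATES FOR RESLORB ON A QUADRATIC IN-CONTEXT TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small nonlinear branch placed before attention can change what a Transformer learns in context. For ResLorB, which uses a ReLU branch of rank $r$, this effect has been studied with one linear attention layer on a quadratic regression task on the sphere in $\mathbb R^d$. The known result is a risk gap of $\Omega(d)$ over plain linear attention. It assumes at least $d$ examples and rank at least $d^{3/4}$, and its proof needs a hidden bias that the architecture does not have. In this work, we determine the optimal risk on this task, over unconstrained weights and up to absolute constants, for every $d\ge3$ and every context length $n\ge1$. For the bias-free branch with $1\le r\le d$, it is of order $d\log(r+1)/r+d^{3/4}/n$. With a hidden bias and any $r\ge1$, it is of order $d/r^4+d^{3/4}/n+\min\{1,d^{5/4}/n\}$, and we compute its limit as $r\to\infty$ exactly. We also show that one bias-free neuron and one example already give a gap of at least $0.43d-1$.

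## 1 INTRODUCTION

In-context regression gives a precise way to measure what each part of a Transformer contributes. One linear attention layer can implement a gradient step for linear regression (Von Oswald et al., 2023; Mahankali et al., 2024). Its prediction is linear in the query, so nonlinear targets require a further component (Sun et al., 2025).

ResLorB (Anonymous, 2026; Wu et al., 2026) supplies this component by adding a rank-$r$ ReLU branch to the input of each block. Its analysis concerns the labels $y=\mathbf w^\top(\mathbf x+(\mathbf 1^\top\mathbf x)^2\mathbf 1)$, with $\mathbf x$ uniform on $\mathbb S^{d-1}$ and $\mathbf w$ Gaussian. Plain linear attention has risk about $3d$ on this task. Anonymous (2026) states that the branch lowers the optimal risk by $\Omega(d)$ when $n\ge d$ and $r\ge d^{3/4}$. The more recent statement of Wu et al. (2026) adds a hidden bias to the branch and assumes $n\ge d^{1+\epsilon'}$ and $r\ge d^{3/4+\epsilon}$ for fixed $\epsilon,\epsilon'>0$.

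These results give no lower bound on the risk of ResLorB, so they do not say how much rank or context is needed. Their argument also does not cover the bias-free branch used in the experiments. In this work, we prove matching upper and lower bounds for both versions of the branch.

Our contributions concern the optimal risk on this task, for $d\ge3$ and $n\ge1$:

1. For one bias-free block, the gap over the baseline is at least $0.43d-1$ for every $r\ge1$. For $1\le r\le d$, the optimal risk is $\Theta(d\log(r+1)/r+d^{3/4}/n)$. In particular, the logarithm is necessary.
2. For one block with a hidden bias and any $r\ge1$, the optimal risk is $\Theta(d/r^4+d^{3/4}/n+\min\{1,d^{5/4}/n\})$. We give an exact formula for its limit as $r\to\infty$.
3. A stack of $L$ bias-free blocks with linear attention has risk $\Omega(d/(rL))$ whenever $rL$ is at most a small constant times $d$.

## 2 RELATED WORK

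**Nonlinear In-Context Learning.** The closest results are the ResLorB separations described above. They build on Sun et al. (2025), who show that linear attention cannot beat linear predictors and that a bilinear feed-forward layer lets it learn quadratic targets. Kim & Suzuki (2024) and Oko et al. (2024) study the training of an MLP followed by linear attention. Letey et al. (2026) and Gu et al. (2026) analyze one-layer attention models on nonlinear single-index tasks. Our question is the best risk available at a given rank, where the branch may act on labels as well as inputs.

**Approximation by Shallow ReLU Networks.** Bias-free networks are positively homogeneous, which limits what they can approximate (Bamberger et al., 2023). Our bias-free constructions use Maurey's sampling argument (Pisier, 1981; Barron, 1993) and classical extrapolation from Chebyshev nodes. Extremal polynomials also appear in the moment problems that Wojtowytsch (2022) studies for ReLU networks. With biases, we use standard graded-mesh interpolation. The matching lower bound adapts to the sphere the curvature argument used, for example, by Safran & Shamir (2017).

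**Lower Bounds with Signed Weights.** The link between shallow networks and Hermite coefficient tensors is well known (Mondelli & Montanari, 2018). To handle unbounded signed weights, we flatten these tensors and use their low rank. The idea comes from the variant of Schur's product theorem due to Vybíral (2019) and its application to quadrature by Hinrichs et al. (2020). Their inequality amounts to testing the flattened tensor against the identity matrix. We test against a matrix built from a Chebyshev polynomial, which yields the logarithmic factor.

## 3 PRELIMINARIES

### 3.1 Task and Models

Throughout, $d\ge3$ and $n\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

Draw $\mathbf x^{(1)},\dots,\mathbf x^{(n)},\mathbf x'\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $\mathbf w\sim\mathcal N(0,I_d)$ independently. Put $g(\mathbf x)=\mathbf x+(\mathbf 1^\top\mathbf x)^2\mathbf 1$, $y^{(i)}=\mathbf w^\top g(\mathbf x^{(i)})$ and $y'=\mathbf w^\top g(\mathbf x')$. The prompt and the attention map are

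$$\mathbf Z=\begin{pmatrix}\mathbf x^{(1)}&\cdots&\mathbf x^{(n)}&\mathbf x'\\ y^{(1)}&\cdots&y^{(n)}&0\end{pmatrix},\qquad \mathrm{Attn}(\mathbf Z)=\mathbf P\mathbf Z\mathbf M\mathbf Z^\top\mathbf Q\mathbf Z,\qquad \mathbf M=\mathrm{diag}(I_n,0).$$

With $\sigma=\mathrm{ReLU}$, $\mathbf W_1\in\mathbb R^{r\times(d+1)}$, $\mathbf W_2\in\mathbb R^{(d+1)\times r}$ and $\mathbf b\in\mathbb R^r$, a block is

$$f(\mathbf Z)=\mathbf Z+\tfrac1n\mathrm{Attn}\big(\mathbf Z+\mathbf W_2\sigma(\mathbf W_1\mathbf Z+\mathbf b\mathbf 1_{n+1}^\top)\big).\tag{1}$$

Its prediction is $\hat y=-f(\mathbf Z)_{[d+1,n+1]}$, and its risk is $R(\hat y)=\mathbb E(\hat y-y')^2$. We consider three infima of the risk over all weights:

- $R_0$ for the baseline, where $\mathbf W_2=0$;
- $R_r$ for ResLorB, where $\mathbf b=0$;
- $R_r^{\rm b}$ for ResLorB with a hidden bias.

Clearly $R_r^{\rm b}\le R_r\le R_0$, and the first two are nonincreasing in $r$.

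### 3.2 Adapted Coordinates

The model classes and the laws of $\mathbf x$ and $\mathbf w$ are invariant under orthogonal changes of basis. From now on we use an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ with $\mathbf e_1=\mathbf 1/\sqrt d$. Set

$$z=\sqrt d\,x_1,\qquad a=\sqrt d\,w_1,\qquad \delta=d^{-1/4}.$$

Then

$$g(\mathbf x)=\mathbf x+\sqrt d\,z^2\mathbf e_1,\qquad y=az^2+\mathbf w^\top\mathbf x,\qquad G(z):=\|g(\mathbf x)\|^2=1+2z^3+dz^4.\tag{2}$$

Since $1+3z^4\ge4|z|^3$, we have $\frac12(1+dz^4)\le G(z)\le\frac32(1+dz^4)$.

The density of $z$ is proportional to $(1-z^2/d)^{(d-3)/2}$ on $[-\sqrt d,\sqrt d]$. It is $\lesssim1$ everywhere and $\gtrsim1$ on $[-1,1]$. As $d\to\infty$, it tends locally uniformly to the standard normal density. We also use the moments

$$\mathbb Ez^2=1,\qquad \mathbb Ez^4=\frac{3d}{d+2},\qquad \mathbb Ez^6=\frac{15d^2}{(d+2)(d+4)},\qquad \mathbb Ez^8\le105.$$

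## 4 OUR METHOD

### 4.1 From Feature Lifting to Optimal Averaging

The earlier construction uses the branch to approximate $g$ and then takes one preconditioned gradient step. We instead begin with the best predictor that any branch could produce.

Let $h(\mathbf x,y)$ be the token $(\mathbf x,y)$ after the branch output is added, and let $-\mathbf p^\top$ be the last row of $\mathbf P$. Then

$$\hat y=\frac1n\sum_{i=1}^nF(\mathbf x^{(i)},y^{(i)},\mathbf x'),\qquad F(\mathbf x,y,\mathbf x')=\mathbf p^\top h(\mathbf x,y)\cdot h(\mathbf x,y)^\top\mathbf Q\,h(\mathbf x',0).\tag{3}$$

We call such an average, with an arbitrary square-integrable kernel $F$, an *averaging predictor*. Lemma 4 shows that the smallest risk of an averaging predictor is

$$R_\star=\Big(\frac{3d^2}{d+2}+\frac1d\Big)\frac{\kappa}{1+(n-1)(1-\kappa)}+\frac{d-1}{d}\cdot\frac{d-1-\kappa}{d-1+(n-1)\kappa},\qquad \kappa=\mathbb E\,\frac{1-z^2/d}{G(z)}.\tag{4}$$

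The optimal kernel treats two kinds of examples differently. When $|z|\gg\delta$, the ratio $y/z^2$ nearly reveals $a$. The rare examples with $|z|\lesssim\delta$ are the ones it uses to estimate the linear part.

### 4.2 Theoretical Analysis

Our first theorem treats the bias-free architecture.

**Theorem 1.** *In the setting of Section 3, let $d\ge3$ and $n\ge1$.*

*(a) For every $r\ge1$, we have $R_0-R_r\ge0.43\,d-1>0$.*

*(b) For $1\le r\le d$,*

$$R_r\asymp\frac{d\log(r+1)}{r}+\frac{d^{3/4}}{n},\qquad R_0-R_r=3d-\Theta\Big(\frac{d\log(r+1)}{r}+\frac{d^{3/4}}{n}\Big).$$

Appendix A contains the proof. The idea of the construction is that a bias-free neuron can use another input coordinate as a random threshold. Averaging over $r$ such coordinates leaves a variance of order $1/r$. The thresholds are approximately Gaussian, whereas representing $z^2$ calls for uniformly spread thresholds, and correcting for this costs a factor $\log r$. The lower bound shows that no choice of weights avoids either cost.

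As $d\to\infty$ with $r\le d$, the gap is therefore $(3-o(1))d$ if and only if $r\to\infty$. This holds even for $n=1$. On the other hand, the risk is $\gtrsim\log d$ for all $r\le d$, however long the context is.

Our second theorem treats the model of Wu et al. (2026).

**Theorem 2.** *In the setting of Section 3, for all $d\ge3$, $n\ge1$ and $r\ge1$,*

$$R_r^{\rm b}\asymp\frac d{r^4}+\frac{d^{3/4}}n+\min\Big\{1,\frac{d^{5/4}}n\Big\}.$$

*For fixed $d$ and $n$, we have $\lim_{r\to\infty}R_r^{\rm b}=R_\star$.*

Appendix B contains the proof. With a hidden bias, the risk stays bounded as $d\to\infty$ exactly when $r=\Omega(d^{1/4})$ and $n=\Omega(d^{3/4})$. It tends to zero exactly when $r/d^{1/4}\to\infty$ and $n/d^{5/4}\to\infty$.

### 4.3 Extensions

The cost of omitting the bias persists in deep models.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. If $1\le rL\le cd$, then every composition of $L$ blocks of the form (1), each with $\mathbf b=0$ and its own weights, has risk at least $cd/(rL)$ for every $n$.*

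Appendix C contains the proof. In this range, and for $n\ge d^{3/4}$, spreading a total rank $rL$ over several blocks improves on one block of rank $rL$ by at most a factor $O(\log(rL+1))$.

## 5 CONCLUSIONS

We determined the order of the optimal risk of one ResLorB block on its quadratic in-context task, for $r\le d$ without a bias and for all $r$ with one. The separation from linear attention needs only one neuron and one example. The benefit of further rank depends strongly on the bias: the rank-dependent term is $d\log(r+1)/r$ without it and $d/r^4$ with it.

# APPENDIX

## A PROOF OF THEOREM 1

Three lemmas reduce the problem to function approximation, and four more solve the approximation problems. A *neuron* is a function $\sigma(\boldsymbol\theta^\top\mathbf x+b)$, and it is *bias-free* if $b=0$. A function is *even* if it is invariant under $\mathbf x\mapsto-\mathbf x$.

### A.1 Reduction to Approximation

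The first lemma is a projection onto sums in the manner of Hájek (1968). The optimal predictor is a rescaled step of Cimmino's (1938) averaged projection method.

**Lemma 4.** *Let $\rho_1=1-\kappa$ and $\rho_j=\kappa/(d-1)$ for $j\ge2$. Put $\gamma_j=n/(1+(n-1)\rho_j)$, and define*

$$\mathbf u^{(i)}=\frac{y^{(i)}g(\mathbf x^{(i)})}{G(z^{(i)})},\qquad \hat w_j=\frac{\gamma_j}n\sum_{i=1}^nu_j^{(i)},\qquad \hat y_\star=\hat{\mathbf w}^\top g(\mathbf x').$$

*Then every averaging predictor satisfies $R(\hat y)=R_\star+\mathbb E(\hat y-\hat y_\star)^2$. Moreover,*

$$\mathbb E\hat w_1^2\gtrsim1,\qquad R_\star\asymp\frac{d^{3/4}}n+\min\Big\{1,\frac{d^{5/4}}n\Big\}.$$

*Proof.* Symmetry under sign changes and permutations of $x_2,\dots,x_d$ gives $\mathbb E[gg^\top/G]=\mathrm{diag}(\rho_j)$. Hence $\mathbb E[u_j^{(i)}\mid\mathbf w]=\rho_jw_j$.

Let $\mathcal H_i$ be the $\sigma$-field generated by $(\mathbf x^{(i)},y^{(i)},\mathbf x')$. Gaussian conditioning gives $\mathbb E[\mathbf w\mid\mathcal H_i]=\mathbf u^{(i)}$. The examples are independent given $\mathbf w$, so

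$$\mathbb E[\hat w_j\mid\mathcal H_i]=\frac{\gamma_j}n\big(1+(n-1)\rho_j\big)u_j^{(i)}=u_j^{(i)}.$$

Thus $\mathbb E[\hat y_\star-y'\mid\mathcal H_i]=0$ for every $i$, and $\hat y_\star-y'$ is orthogonal to all averaging predictors. Since $\hat y_\star$ is itself an averaging predictor, $R(\hat y)=R(\hat y_\star)+\mathbb E(\hat y-\hat y_\star)^2$. Also,

$$R(\hat y_\star)=\mathbb E y'^2-\mathbb E[\hat y_\star y']=\sum_j(1-\gamma_j\rho_j)\,\mathbb Eg_j^2=\sum_j\frac{1-\rho_j}{1+(n-1)\rho_j}\,\mathbb Eg_j^2.$$

This equals (4), because $\mathbb Eg_1^2=3d^2/(d+2)+1/d$ and $\mathbb Eg_j^2=1/d$ for $j\ge2$.

Substitute $z=\delta t$ in the definition of $\kappa$ and use $G\ge(1+t^4)/2$. Dominated convergence gives

$$\lim_{d\to\infty}\frac\kappa\delta=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{dt}{1+t^4}=\frac{\sqrt\pi}2.$$

As $0<\kappa<1$ for each $d$, it follows that $\kappa\asymp\delta$ and $\rho_1\asymp1$. The two terms of (4) therefore have orders $d\delta/n$ and $d/(d+n\delta)$, as claimed. Finally, Jensen's inequality gives $\mathbb E\hat w_1^2\ge\gamma_1^2\rho_1^2\ge\rho_1^2$. □

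The next lemma shows that our constructions fit into one attention head and $d+1$ token coordinates.

**Lemma 5.** *Let $k$ and $q$ be linear combinations of neurons, using $r_1$ neurons in total. Let $s$ be a step function with $N$ jumps, let $c\in\mathbb R$, and let $r\ge r_1+2N+2$. Let $\hat y$ be the averaging predictor with kernel*

$$F(\mathbf x,y,\mathbf x')=y\,s(z)\Big(k(\mathbf x)q(\mathbf x')+c\sum_{j=2}^dx_jx_j'\Big).\tag{5}$$

*Then $R_r^{\rm b}\le R(\hat y)$. If $N=0$ and the neurons are bias-free, then $R_r\le R(\hat y)$.*

*Proof.* We have $y=\sigma(y)-\sigma(-y)$. As $\epsilon\downarrow0$,

$$\epsilon^{-1}\big(\sigma(z-t+\epsilon y)-\sigma(z-t)\big)\to y\,\mathbb I\{z>t\}$$

almost surely, and the left side is bounded by $|y|$ in absolute value. So $y\,s(z)$ is an $L^2$ limit of combinations $v$ of $2N+2$ ReLU units in $(\mathbf x,y)$ that satisfy $v(\mathbf x,0)=0$. When $N=0$, no bias is needed.

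For such a $v$ and any $\epsilon>0$, a rank-$r$ branch can produce

$$h(\mathbf x,y)=\big(x_1+\epsilon^{-1}k(\mathbf x),\ x_2,\dots,x_d,\ y+\epsilon^{-1}v(\mathbf x,y)+q(\mathbf x)\big).$$

The last coordinate of $h(\mathbf x',0)$ is $q(\mathbf x')$. Take $\mathbf p=\epsilon\mathbf e_{d+1}$ and $\mathbf Q=\epsilon\mathbf e_1\mathbf e_{d+1}^\top+c\sum_{j=2}^d\mathbf e_j\mathbf e_j^\top$. The kernel in (3) becomes

$$\big(v(\mathbf x,y)+\epsilon y+\epsilon q(\mathbf x)\big)\Big((k(\mathbf x)+\epsilon x_1)q(\mathbf x')+c\sum_{j=2}^dx_jx_j'\Big).$$

Let $\epsilon\to0$ and then $v\to y\,s(z)$. The second factor is bounded, so the kernels converge to (5) in $L^2$. The risks then converge as well. □

We measure the quality of a key function $k$ by

$$J(k)=d\,\mathbb E(z^2k-1)^2+\mathbb Ek^2.$$

**Lemma 6.** *Let $k$ and $q$ be bounded even functions on the sphere with $\beta=\mathbb E[z^2k]>0$. The averaging predictor with kernel $\beta^{-1}y\,k(\mathbf x)q(\mathbf x')$ has risk at most*

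$$1+d\,\mathbb E(q-z^2)^2+\frac{J(k)\,\mathbb Eq^2}{n\beta^2}.$$

*Proof.* The predictor is $\hat a\,q(\mathbf x')$, where $\hat a=(n\beta)^{-1}\sum_iy^{(i)}k(\mathbf x^{(i)})$. By (2),

$$yk-a\beta=a(z^2k-\beta)+(\mathbf w^\top\mathbf x)k.$$

Both terms have mean zero given $\mathbf w$, and they have opposite parity in $\mathbf x$. Hence $\mathbb E[\hat a\mid\mathbf w]=a$ and

$$\mathbb E(\hat a-a)^2=\frac{d\,\mathrm{Var}(z^2k)+\mathbb Ek^2}{n\beta^2}\le\frac{J(k)}{n\beta^2}.$$

The prediction error is the sum of the three orthogonal terms $(\hat a-a)q(\mathbf x')$, $a(q(\mathbf x')-z'^2)$ and $-\mathbf w^\top\mathbf x'$. Adding their second moments proves the bound. □

### A.2 Approximation Lower Bounds

Let $\mathcal E_r^{\rm b}$ be the infimum of $\mathbb E(\phi(\mathbf x)-z^2)^2$ over all sums $\phi$ of a linear function and a linear combination of $r$ neurons. Define $\mathcal E_r$ in the same way with bias-free neurons.

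**Lemma 7.** *For all $r\ge1$, we have $\mathcal E_r\ge\mathcal E_r^{\rm b}\gtrsim r^{-4}$.*

*Proof.* Fix $\phi$ and condition on $x_4,\dots,x_d$. Then $(x_1,x_2,x_3)=s\boldsymbol\omega$, where $s$ is fixed and $\boldsymbol\omega$ is uniform on $\mathbb S^2$. In particular, $z^2=ds^2\omega_1^2$.

Let $(\mathbf v_1,\mathbf v_2,\mathbf v_3)$ be a uniformly random orthonormal frame of $\mathbb R^3$, and let $\epsilon=1/(2r)$. The four points $\boldsymbol\omega_j^\pm=\cos\epsilon\,\mathbf v_3\pm\sin\epsilon\,\mathbf v_j$, $j=1,2$, are each uniform on $\mathbb S^2$. For a function $\psi$ on $\mathbb S^2$, set

$$\Delta\psi=\psi(\boldsymbol\omega_1^+)+\psi(\boldsymbol\omega_1^-)-\psi(\boldsymbol\omega_2^+)-\psi(\boldsymbol\omega_2^-).$$

This functional vanishes on affine functions. It also satisfies $\Delta(\omega_1^2)=2X\sin^2\epsilon$, where $X=(\mathbf v_1)_1^2-(\mathbf v_2)_1^2$.

Each neuron is affine on either side of some circle of $\mathbb S^2$. The polar angle about any axis has density at most $1/2$, so $\mathbf v_3$ lies within angle $\epsilon$ of a given circle with probability at most $\epsilon$. Thus, with probability at least $1/2$, all $r$ neurons are affine on the cap containing the four points, and $\Delta\phi=0$.

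The law of $X$ is fixed and has no atom at zero. So $\mathbb E[X^2\mathbb I_E]\gtrsim1$ for every event $E$ of probability at least $1/2$. By Cauchy–Schwarz,

$$16\,\mathbb E_{\boldsymbol\omega}(\phi-z^2)^2\ge\mathbb E\big(\Delta(\phi-z^2)\big)^2\gtrsim d^2s^4r^{-4}.$$

Average over $x_4,\dots,x_d$ and use $\mathbb E[d^2s^4]\ge(d\,\mathbb Es^2)^2=9$. □

For bias-free networks, we pass to Gaussian inputs. Write $\boldsymbol\zeta=\varrho\sqrt d\,\mathbf x\sim\mathcal N(0,I_d)$, where $\varrho=\|\boldsymbol\zeta\|/\sqrt d$ is independent of $\mathbf x$. Then $\mathbb E\varrho^2=1$ and $\mathbb E\varrho^4=1+2/d$. By the Jensen and Cauchy–Schwarz inequalities, $\mu_d=\mathbb E\varrho^3$ satisfies

$$1\le\mu_d^2<1+2/d.$$

Suppose $\psi$ is continuous and positively homogeneous of degree one, and put $\psi^\circ(\mathbf x)=\psi(\sqrt d\,\mathbf x)$. Expanding the square gives

$$\mathbb E(\psi(\boldsymbol\zeta)-\zeta_1^2)^2=\mathbb E(\psi^\circ-\mu_dz^2)^2+\Big(1+\frac2d-\mu_d^2\Big)\frac{3d}{d+2}.\tag{6}$$

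The last term lies in $[0,6/d]$. This identity holds in every dimension.

**Lemma 8.** *For $1\le r\le d$, we have $\mathcal E_r\gtrsim\log(r+1)/r$.*

*Proof.* We first bound the Gaussian error for large $r$. Since $\sigma(t)=(t+|t|)/2$ and $\zeta_1^2$ is even, discarding the odd part of an approximant cannot increase its error. It therefore suffices to consider

$$\psi(\boldsymbol\zeta)=\sum_{l=1}^r\alpha_l|\boldsymbol\theta_l^\top\boldsymbol\zeta|,\qquad\|\boldsymbol\theta_l\|=1,\qquad \varepsilon^2=\mathbb E(\psi-\zeta_1^2)^2.$$

**Hermite expansion.** Let $H_j$ be the orthonormal Hermite polynomials. For unit vectors, $\mathbb E[H_i(\boldsymbol\theta^\top\boldsymbol\zeta)H_j(\boldsymbol\theta'^\top\boldsymbol\zeta)]=\mathbb I\{i=j\}(\boldsymbol\theta^\top\boldsymbol\theta')^j$. We use the standard expansions $t^2=H_0+\sqrt2H_2$ and $|t|=\sum_{m\ge0}c_mH_{2m}$, where

$$c_1=\frac1{\sqrt\pi},\qquad c_m^2=\frac{2}{\pi(2m-1)^2}\binom{2m}m4^{-m}\asymp m^{-5/2}\quad(m\ge1).$$

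Put $\tau_l=(\boldsymbol\theta_l)_1^2$ and $M_j=\sum_l\alpha_l\tau_l^j$. Testing $\psi-\zeta_1^2$ against $H_{2j}(\zeta_1)$ gives

$$M_1\ge\sqrt\pi(\sqrt2-\varepsilon),\qquad |M_j|\lesssim j^{5/4}\varepsilon\quad(j\ge2).\tag{7}$$

The $d^m\times d^m$ matrix $\mathbf B_m=\sum_l\alpha_l(\boldsymbol\theta_l\boldsymbol\theta_l^\top)^{\otimes m}$ has rank at most $r$. The degree-$2m$ Hermite component of $\psi$ has squared norm $c_m^2\|\mathbf B_m\|_F^2$. The target has no such component for $m\ge2$, so

$$\varepsilon^2\ge\sum_{m\ge2}c_m^2\|\mathbf B_m\|_F^2.\tag{8}$$

**A test matrix.** Let $T_K$ be the Chebyshev polynomial of degree $K\ge2$, and set $\Psi(t)=1-T_K(1-2t)$. Then $\Psi(\sin^2\vartheta)=2\sin^2(K\vartheta)$, so $\Psi(0)=0$ and $0\le\Psi\le2$ on $[0,1]$. All roots of $T_K(1-2t)$ are positive, so its coefficients alternate in sign. The absolute values of the coefficients of $\Psi$ therefore sum to at most $T_K(3)\le6^K$.

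Fix $m\ge K^2$. For a word $\mathbf i\in\{1,\dots,d\}^m$, let $N(\mathbf i)$ count the letters equal to $1$. Let $\mathbf D$ be the diagonal matrix with entries $\Psi(N(\mathbf i)/m)$. Then

$$|\mathrm{tr}(\mathbf D\mathbf B_m)|\le\|\mathbf D\|_{\rm op}\|\mathbf B_m\|_*\le2\sqrt r\,\|\mathbf B_m\|_F.\tag{9}$$

On the other hand, $\mathrm{tr}(\mathbf D\mathbf B_m)=\sum_l\alpha_l\Psi_m(\tau_l)$, where $\Psi_m(\tau)=\mathbb E\,\Psi(\mathrm{Bin}(m,\tau)/m)$ is the Bernstein polynomial of $\Psi$.

Expanding powers into falling factorials shows that $\mathbb E(\mathrm{Bin}(m,\tau)/m)^j$ is a polynomial in $\tau$ of degree at most $j$ with nonnegative coefficients. Setting $\tau=1$ shows that these coefficients sum to one. Consequently,

$$\Psi_m(\tau)=\sum_{j=1}^Kb_j\tau^j,\qquad\sum_j|b_j|\le6^K,\qquad b_1=\Psi_m'(0)=m\Psi(1/m).$$

The angle $\vartheta=\arcsin(m^{-1/2})$ satisfies $m^{-1/2}\le\vartheta\le\pi/(2K)$. Hence $b_1=2m\sin^2(K\vartheta)\ge8K^2/\pi^2$.

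**Summing over degrees.** Suppose $\varepsilon\le7^{-K}$. By (7), for all $K$ above an absolute constant,

$$\mathrm{tr}(\mathbf D\mathbf B_m)=\sum_{j=1}^Kb_jM_j\ge\frac{8K^2}{\pi^{3/2}}\Big(\sqrt2-\frac17\Big)-O\big(K^{5/4}(6/7)^K\big)\ge K^2.$$

This holds for every $m\ge K^2$. By (8) and (9),

$$\varepsilon^2\ge\frac{K^4}{4r}\sum_{m\ge K^2}c_m^2\gtrsim\frac Kr.$$

Whether or not $\varepsilon\le7^{-K}$, we conclude that $\varepsilon^2\gtrsim\min\{49^{-K},K/r\}$. Take $K=\lfloor\log r/(2\log49)\rfloor$, so that $49^{-K}\ge r^{-1/2}$. This gives $\varepsilon^2\ge c\log r/r$ for all large $r$, with an absolute constant $c>0$.

**Return to the sphere.** Given a bias-free approximant $\phi$ on the sphere, apply (6) with $\psi^\circ=\mu_d\phi$. For large $r\le d$, this yields

$$2\mathcal E_r\ge\frac{c\log r}r-\frac6d\ge\frac{c\log r-6}r.$$

The claim follows for $r$ above an absolute constant. Lemma 7 covers the remaining values. □

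### A.3 Bias-Free Constructions

Both constructions use the identity

$$(|t|-|s|)_+=\tfrac12|t+s|+\tfrac12|t-s|-|s|.\tag{10}$$

When $t$ and $s$ are linear forms, the right side is an even combination of six bias-free neurons. In this subsection, expectations over $t$ and $\eta$ refer to independent standard normal variables.

**Lemma 9.** *For $1\le m\le d-1$, there is an even combination $q$ of $6m$ bias-free neurons with $\mathbb E(q-z^2)^2\lesssim\log(m+1)/m$.*

*Proof.* For $0<\lambda\le1$, define $U_\lambda(t,\eta)=\sqrt{2\pi/\lambda}\,\big(|t|-|\eta|/\sqrt\lambda\big)_+$. Then

$$\bar U_\lambda(t):=\mathbb E_\eta U_\lambda=2\int_0^{|t|}(|t|-s)e^{-\lambda s^2/2}\,ds,\qquad \mathbb EU_\lambda^2\le\frac{2\pi}\lambda\mathbb E\big[t^2\,\mathbb I\{|\eta|<\sqrt\lambda|t|\}\big]\lesssim\lambda^{-1/2}.$$

At $\lambda=0$, the formula for $\bar U_\lambda$ gives $t^2$. We extrapolate to this value.

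Let $K=\lceil\log_2(m+1)\rceil$. For $1\le l\le K$, put $\vartheta_l=(2l-1)\pi/(2K)$ and $\lambda_l=\sin^2(\vartheta_l/2)$. These are the roots of $T_K(1-2\lambda)$, so $\prod_l\lambda_l=2\cdot4^{-K}$. Let $\nu_l$ be the value at $0$ of the Lagrange basis polynomial for the node $\lambda_l$. Then

$$|\nu_l|=\frac1{|T_K'(\cos\vartheta_l)|(1-\cos\vartheta_l)}=\frac{\cot(\vartheta_l/2)}K\lesssim\frac1l.$$

Since $\lambda_l\gtrsim(l/K)^2$, we obtain

$$S:=\sum_l|\nu_l|\lambda_l^{-1/4}\lesssim\sqrt K\sum_ll^{-3/2}\lesssim\sqrt K.$$

The Lagrange remainder formula gives $|1-\sum_l\nu_le^{-\lambda_ls^2/2}|\le2s^{2K}/(8^KK!)$. Integrating this bound gives

$$\Big|t^2-\sum_l\nu_l\bar U_{\lambda_l}(t)\Big|\le\frac{4\,t^{2K+2}}{8^KK!\,(2K+1)(2K+2)}.$$

Because $\mathbb Et^{4K+4}=(4K+3)!!\le16^{K+1}((K+1)!)^2$, the right side has $L^2$ norm at most $3\cdot2^{-K}$.

Now draw indices $l_1,\dots,l_m$ independently with probabilities $p_l=|\nu_l|\lambda_l^{-1/4}/S$, and set

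$$\psi(\boldsymbol\zeta)=\frac1m\sum_{j=1}^m\frac{\nu_{l_j}}{p_{l_j}}U_{\lambda_{l_j}}(\zeta_1,\zeta_{j+1}).$$

Given $\zeta_1$, the summands are i.i.d. with mean $\sum_l\nu_l\bar U_{\lambda_l}(\zeta_1)$. Each has unconditional second moment $\lesssim\sum_l\nu_l^2\lambda_l^{-1/2}/p_l=S^2$. Averaged over the indices, the Gaussian squared error is therefore

$$\mathbb E(\psi-\zeta_1^2)^2\lesssim4^{-K}+K/m\lesssim\log(m+1)/m.$$

Fix indices that achieve this bound. By (6) and (10), $q=\psi^\circ/\mu_d$ has the required properties. □

**Lemma 10.** *For $1\le m\le d-1$, there is an even combination $k$ of $6m$ bias-free neurons with $J(k)\lesssim d^{3/4}+d/m$.*

*Proof.* Let $\tilde J(\psi)=d\,\mathbb E(\zeta_1^2\psi-1)^2+\mathbb E\psi^2$ be the Gaussian analogue of $J$. Put $V_s(t,\eta)=(s|\eta|-|t|)_+$ and $C_0=6/\mathbb E|\eta|^3$. For $t\ne0$, direct integration gives

$$\int_0^\infty s^{-4}V_s\,ds=\frac{|\eta|^3}{6t^2}.$$

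Define $\bar k(t)=C_0\,\mathbb E_\eta\int_\delta^\infty s^{-4}V_s\,ds$. The omitted range $s<\delta$ contributes only when $|t|<\delta|\eta|$. Hence

$$0\le1-t^2\bar k(t)\le\frac{\mathbb E_\eta[|\eta|^3\,\mathbb I\{|t|<\delta|\eta|\}]}{\mathbb E|\eta|^3}\le1,$$

and so $\mathbb E(1-t^2\bar k)^2\lesssim\delta$. Using also $V_s\le s|\eta|$, we have $0\le\bar k\lesssim\min\{t^{-2},\delta^{-2}\}$, which gives $\mathbb E\bar k^2\lesssim\delta^{-3}$. Thus $\tilde J(\bar k)\lesssim d\delta+\delta^{-3}=2d^{3/4}$.

From $V_s^2\le s^2\eta^2\,\mathbb I\{|t|<s|\eta|\}$, we get $\mathbb EV_s^2\lesssim\min\{s^3,s^2\}$ and $\mathbb E[t^4V_s^2]\lesssim\min\{s^7,s^2\}$. For $s\ge\delta$ we have $ds^4\ge1$, and therefore

$$\mathbb E[(dt^4+1)V_s^2]\lesssim d\min\{s^7,s^2\}.$$

Draw $s_1,\dots,s_m$ independently from the density $p(s)=\frac25\min\{s^{-1/2},s^{-3}\}$ on $(0,\infty)$, and set

$$\psi(\boldsymbol\zeta)=\frac{C_0}m\sum_{j=1}^m\frac{\mathbb I\{s_j\ge\delta\}}{s_j^4\,p(s_j)}V_{s_j}(\zeta_1,\zeta_{j+1}).$$

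Given $\zeta_1$, this is an average of i.i.d. terms with mean $\bar k(\zeta_1)$. Splitting into mean and variance gives

$$\mathbb E_{s_1,\dots,s_m}\tilde J(\psi)\lesssim\tilde J(\bar k)+\frac dm\int_0^\infty\frac{\min\{s^{-1},s^{-6}\}}{p(s)}\,ds\lesssim d^{3/4}+\frac dm.$$

Fix scales that achieve this bound, and let $k=\mu_d\psi^\circ$. Since $\zeta_1^2\psi=\varrho^3z^2\psi^\circ$, Jensen's inequality in $\varrho$ gives $\mathbb E(z^2k-1)^2\le\mathbb E(\zeta_1^2\psi-1)^2$. Also $\mathbb Ek^2=\mu_d^2\,\mathbb E\psi^2$. Hence $J(k)\le2\tilde J(\psi)$, and (10) gives the neuron count. □

### A.4 Completing the Proof

*Proof of Theorem 1.* We bound the baseline risk, prove part (a) with one neuron, and then prove both directions of part (b).

**Baseline model.** This step follows Sun et al. (2025) and Anonymous (2026). Given $\mathbf w$ and the examples, the baseline prediction is linear in $\mathbf x'$. Since $z'^2$ is orthogonal to linear functions, the risk is at least $\mathbb Ea^2\,\mathbb Ez^4$. Comparing also with the zero predictor gives

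$$\frac{3d^2}{d+2}\le R_0\le\mathbb Ey'^2=\frac{3d^2}{d+2}+1.\tag{11}$$

**One neuron.** A single bias-free neuron turns the first token coordinate into $x_1-2\sigma(x_1)=-|x_1|$. The model can then output any multiple of

$$Y=\frac1n\sum_iy^{(i)}|z^{(i)}||z'|.$$

We have $\mathbb E|z|^3=\sqrt{8/\pi}/\mu_d$. Using parity for the first bound and Jensen's inequality for the second,

$$\mathbb E[Yy']=d\,(\mathbb E|z|^3)^2\ge\frac{8d^2}{\pi(d+2)},\qquad \mathbb EY^2\le\mathbb E[Gz^2]=1+\frac{15d^3}{(d+2)(d+4)}\le\frac{15d^3}{(d+2)^2}.$$

The last inequality is equivalent to $(d+2)^2(d+4)\le30d^3$, which holds for $d\ge3$. Choosing the best multiple of $Y$ gives

$$R_r\le\mathbb Ey'^2-\frac{(\mathbb E[Yy'])^2}{\mathbb EY^2}\le\mathbb Ey'^2-\frac{64\,d}{15\pi^2}.$$

Since $64/(15\pi^2)>0.43$, part (a) follows from (11).

**ResLorB, lower bound.** Fix the weights and condition on the examples. By (3), $\hat y$ is a linear function of $\mathbf x'$ plus a combination of $r$ neurons. By (2), $\hat y_\star$ is $\sqrt d\,\hat w_1z'^2$ plus a linear function. The conditional mean of $(\hat y-\hat y_\star)^2$ is thus at least $d\hat w_1^2\mathcal E_r$ without biases, and at least $d\hat w_1^2\mathcal E_r^{\rm b}$ with them. Lemma 4 now gives

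$$R_r-R_\star\gtrsim d\,\mathcal E_r,\qquad R_r^{\rm b}-R_\star\gtrsim d\,\mathcal E_r^{\rm b}.\tag{12}$$

Lemma 8 and $R_\star\gtrsim d^{3/4}/n$ prove the lower bound in (b).

**ResLorB, upper bound.** If $r$ is bounded by an absolute constant, the zero predictor suffices. Otherwise let $m=\lfloor r/14\rfloor$, so that $12m+2\le r$ and $m\le d-1$. Take $q$ and $k$ from Lemmas 9 and 10.

Since $d\ge r$ and $r$ is large, $J(k)\le d/4$. Cauchy–Schwarz then gives $|\beta-1|\le1/2$ for $\beta=\mathbb E[z^2k]$. Also $\mathbb Eq^2\lesssim1$. By Lemmas 5 and 6,

$$R_r\lesssim1+\frac{d\log(r+1)}r+\frac{d^{3/4}+d/r}n\lesssim\frac{d\log(r+1)}r+\frac{d^{3/4}}n,$$

where the last step uses $r\le d$.

Finally, (11) gives $0\le3d-R_0\le6$, and we have shown $R_r\gtrsim1$. Hence $3d-(R_0-R_r)\asymp R_r$, which is the stated formula for the gap. □

**Remark 11.** *The argument of Anonymous (2026) bounds the ResLorB risk by $O(d^2/n+d^4/r^4+d^3/(r^2\sqrt n))$. At $r=d-1$ and $n=d^2$, this is $O(1)$, whereas Theorem 1(b) gives $R_r\asymp\log d$. That intermediate bound therefore requires the hidden bias added by Wu et al. (2026). The bias-free $\Omega(d)$ separation is nevertheless true, by Theorem 1(a).*

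## B PROOF OF THEOREM 2

With biases, the key and query can be piecewise linear functions of $z$ alone.

**Lemma 12.** *For $m\ge2$, there are even functions $q(z)$ and $k(z)$, which are combinations of $2m$ and $2m+1$ neurons respectively, such that*

$$\mathbb E(q-z^2)^2\lesssim m^{-4},\qquad J(k)\lesssim d^{3/4}+d\,m^{-4},\qquad \mathbb E[z^2k]\gtrsim1.$$

*Proof.* Let $t_j=j/(m-j)$ for $0\le j\le m-1$. For $j\le m-2$,

$$t_{j+1}-t_j=\frac m{(m-j)(m-j-1)}\le\frac{2(1+t_j)^2}m.\tag{13}$$

**Query.** Let $q$ interpolate $z^2$ linearly at the points $\pm t_j$ and be constant for $|z|\ge m-1$. It is a combination of the $2m$ neurons $\sigma(\pm z-t_j)$.

Between consecutive nodes, the error is at most $(t_{j+1}-t_j)^2/4$. Beyond the last node, it is at most $z^2$. In both cases $|q-z^2|\le(1+|z|)^4/m^2$. The first bound follows from $\mathbb Ez^8\le105$.

**Key.** Put $s_j=t_j^5$ for $1\le j\le m-1$. Let $\tilde k$ be the continuous even function that interpolates $z^{-2}$ linearly at these nodes and is constant on $[0,s_1]$ and on $[s_{m-1},\infty)$.

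For $1\le j\le m-2$, we have $t_{j+1}/t_j=(1+\frac1j)(1+\frac1{m-j-1})\le4$. Together with (13), this gives $s_{j+1}/s_j-1\lesssim(t_j+t_j^{-1})/m$. The second-derivative bound for linear interpolation then gives, for $s_j\le|z|\le s_{j+1}$,

$$|z^2\tilde k-1|\lesssim(s_{j+1}/s_j-1)^2\lesssim m^{-2}\big(|z|^{2/5}+|z|^{-2/5}\big).$$

For $|z|\le s_1=(m-1)^{-5}$, the left side is at most $1\le4m^{-2}|z|^{-2/5}$. For $|z|\ge(m-1)^5$, it is at most $4z^2/m^2$. The density of $z$ is uniformly bounded, so $\mathbb E|z|^{-4/5}\lesssim1$. It follows that $\mathbb E(z^2\tilde k-1)^2\lesssim m^{-4}$.

Now set $k=\min\{\tilde k,\delta^{-2}\}$. Since $\tilde k$ is nonincreasing in $|z|$, the function $k$ has at most $m$ kinks on each side of zero. With one constant neuron, it is a combination of $2m+1$ neurons.

For $|z|>\delta$, truncation does not increase the distance to $z^{-2}$. For $|z|\le\delta$, we have $0\le z^2k\le1$. Thus $\mathbb E(z^2k-1)^2\lesssim\delta+m^{-4}$. Also $k\lesssim1+\min\{z^{-2},\delta^{-2}\}$, so $\mathbb Ek^2\lesssim\delta^{-3}$. These two estimates give the bound on $J(k)$.

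Finally, $s_1\le1\le s_{m-1}$ and $z^{-2}$ is convex on $(0,\infty)$. Hence $k\ge1$ on $[-1,1]$. As $k\ge0$ everywhere, $\mathbb E[z^2k]\gtrsim1$. □

*Proof of Theorem 2.* The lower bound follows from (12) and Lemmas 4 and 7. For the upper bound, the zero predictor suffices when $r<14$. Otherwise let $m=\lfloor r/7\rfloor\ge2$, and take $q$ and $k$ from Lemma 12. We use the better of two predictors.

**Quadratic part only.** Lemmas 5 and 6, with $4m+3\le r$ neurons, give

$$R_r^{\rm b}\lesssim1+\frac d{r^4}+\frac{d^{3/4}}n.\tag{14}$$

**Both parts.** Let $\chi(z)=\mathbb I\{|z|\le\delta\}$ and $q_1(z)=q(z)+z/d$. Define

$$\beta_1=\mathbb E[z^2\chi]\asymp\delta^3,\qquad\beta_2=\mathbb E[x_2^2\chi]=\frac{\mathbb E[(1-z^2/d)\chi]}{d-1}\asymp\frac\delta d,$$

and consider the kernel

$$F=y\,\chi(z)\Big(\frac{q_1(z')}{\beta_1}+\frac1{\beta_2}\sum_{j=2}^dx_jx_j'\Big).$$

Lemma 5 applies with a constant key and a step function with two jumps. It uses $(2m+2)+1+6\le r$ neurons.

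By symmetry, $\mathbb E[y\chi\mid\mathbf w]=a\beta_1$, and $\mathbb E[y\chi x_j\mid\mathbf w]=w_j\beta_2$ for $j\ge2$. Since $az'/d=w_1x_1'$,

$$\mathbb E[F\mid\mathbf w,\mathbf x']=y'+a\big(q(z')-z'^2\big).$$

Moreover, $G\le3$ on the support of $\chi$, so

$$\mathbb EF^2\le2\,\mathbb E[G\chi]\Big(\frac{\mathbb Eq_1^2}{\beta_1^2}+\frac1{d\beta_2^2}\Big)\lesssim\delta\big(\delta^{-6}+d\delta^{-2}\big)=2d^{5/4}.$$

Given $(\mathbf w,\mathbf x')$, the $n$ summands of the predictor are i.i.d. Therefore

$$R_r^{\rm b}\le d\,\mathbb E(q-z^2)^2+\frac{\mathbb EF^2}n\lesssim\frac d{r^4}+\frac{d^{5/4}}n.\tag{15}$$

Use (14) when $n\le d^{5/4}$ and (15) otherwise. This proves the upper bound.

**Infinite rank.** The kernel of $\hat y_\star$ has the form (5) with $s=1/G$, $k=\gamma_1g_1$, $q=g_1$ and $c=\gamma_2$. These are continuous functions of $z\in[-\sqrt d,\sqrt d]$. Approximate $1/G$ uniformly by step functions and $g_1$ uniformly by piecewise linear functions. The resulting kernels converge in $L^2$, so Lemma 5 gives $\lim_{r\to\infty}R_r^{\rm b}\le R_\star$. Lemma 4 gives the reverse inequality. □

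## C PROOF OF PROPOSITION 3

*Proof.* Condition on $\mathbf w$ and the examples. Because of the mask $\mathbf M$, the first $n$ columns do not depend on $\mathbf x'$ at any depth. The query column therefore evolves as

$$\mathbf v_0=(\mathbf x',0),\qquad\mathbf v_{l+1}=\mathbf v_l+\mathbf A_l\big(\mathbf v_l+\mathbf W_{2,l}\,\sigma(\mathbf W_{1,l}\mathbf v_l)\big),$$

where the matrices $\mathbf A_l$ do not depend on $\mathbf x'$.

We claim that $\mathbf v_l=\mathbf C_l\mathbf x'+\Phi_l(\Pi_l\mathbf x')$. Here $\Phi_l$ is continuous and positively homogeneous of degree one, and $\Pi_l$ is an orthogonal projection of rank at most $rl+1$ whose range contains $\mathbf e_1$. This holds for $l=0$ with $\Phi_0=0$. For the induction step, enlarge the range of $\Pi_l$ by the $r$ rows of $\mathbf W_{1,l}\mathbf C_l$.

Let $\ell=rL+1$, which is at most $d$ when $c\le1/2$. Enlarge $\Pi_L$ to a projection $\Pi$ of rank $\ell$. Let $\mathcal V$ be the vector space of sums of a linear function and a continuous, positively homogeneous function of $\Pi\mathbf x$ of degree one. Then $\hat y-\mathbf w^\top\mathbf x'\in\mathcal V$, so the conditional risk is at least $a^2\mathcal E$, where

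$$\mathcal E=\inf_{\phi\in\mathcal V}\mathbb E(\phi-z^2)^2.$$

The even part of any $\psi\in\mathcal V$ is a homogeneous function of $\Pi\boldsymbol\zeta$, which is a standard Gaussian vector in dimension $\ell$. Applying (6) in that dimension gives

$$\mathbb E(\psi(\boldsymbol\zeta)-\zeta_1^2)^2\ge\Big(1+\frac2\ell-\mu_\ell^2\Big)\frac{3\ell}{\ell+2}.$$

The first factor is positive for every $\ell$. Stirling's formula gives

$$\mu_\ell=\Big(\frac2\ell\Big)^{3/2}\frac{\Gamma((\ell+3)/2)}{\Gamma(\ell/2)}=1+\frac3{4\ell}+O(\ell^{-2}),$$

so this factor equals $1/(2\ell)+O(\ell^{-2})$. The Gaussian squared error is thus at least $c'/\ell$ for an absolute constant $c'>0$.

Applying (6) in dimension $d$ now gives $2\mathcal E\ge c'/\ell-6/d$. If $\ell\le c'd/12$, then $\mathcal E\ge c'/(4\ell)$. Since $\mathbb Ea^2=d$ and $\ell\le2rL$, the proposition follows with $c=\min\{1/2,c'/24\}$. □

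## D LIMITATIONS AND FUTURE DIRECTIONS

First, our results concern the infimum of the population risk on one noiseless task with linear attention. Some constructions approach their stated risk only as the weights grow. We do not show that training finds them, and we make no claim about language-model performance.

Second, the bias-free rate is proved for $r\le d$, which contains the low-rank regime of the architecture. We do not determine the rate for $r>d$, the leading constants at finite rank, or whether depth can remove the logarithm that separates Proposition 3 from Theorem 1.
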